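# Lower Bounds on the Posterior Variance of Gaussian Processes: Rough Isotropic Kernels Can Save One Dimension and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds that count the training samples near a test point give the posterior variance rate $N^{-\alpha/(\alpha+d)}$ for every isotropic, decreasing kernel on $\mathbb R^d$ with $k(0)-k(\tau)\asymp\tau^\alpha$, $0<\alpha<2$. This paper determines how far the true rate can lie below this one. We prove that $d$ can never be replaced by less than $d-1$, for any training inputs. For $d\ge2$ and $d+2\alpha>3$, we attain $d-1$ with a decreasing kernel whose slope is arbitrarily close to that of the Matérn kernel. If a kernel differs from the Matérn kernel by a remainder of Hölder smoothness $\alpha+\gamma$ with $\gamma<d/2$, the smallest possible value is exactly $d-1+2\gamma/d$ under isotropy and exactly $2\gamma$ without it. These lower bounds and examples match up to constant factors.

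## 1 Introduction

The posterior variance of a Gaussian process (GP) enters the error bounds used in safe learning and control, so its decay determines how much data a guarantee requires. Lederer, Umlauft and Hirche [1] bound it by two local quantities: the number of samples in a ball around the test point, and the decrease of the kernel across that ball. In their experiments, the bound has the correct order for the exponential kernel. It is loose for the polynomial and neural network kernels, which they attribute to the lack of isotropy.

This suggests a converse. A GP with a rough, isotropic, decreasing kernel looks as if it could only be learned locally, so the counting bound should have the correct order on this whole class. Existing lower bounds cannot decide the question, because they assume knowledge of the eigenvalues or of the spectral density. The counting bound is useful precisely because it needs neither.

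We show that the converse is false and determine by how much. For example, in the plane there is an isotropic kernel that equals $e^{-\tau}$ for $\tau\ge0.01$ and whose slope is everywhere within one percent of the slope of $e^{-\tau}$. Its posterior variance has order $N^{-1/2}$, whereas the counting bound and the exponential kernel have order $N^{-1/3}$. No isotropic kernel of this roughness does better than $N^{-1/2}$. We also find the exact trade-off between the regularity of a kernel and the possible gain, with and without isotropy.

Section 2 introduces the setting and earlier work. The lower bounds and matching examples are stated in Section 3 and evaluated for the exponential kernel in Section 4.

## 2 Related Work

### 2.1 Gaussian Process Regression

Let $f$ be a centered GP on $\mathbb R^d$ with continuous kernel $k$. It is observed at $x^{(1)},\dots,x^{(N)}\in\mathbb X=[0,1]^d$ with independent Gaussian noise of variance $\sigma_n^2>0$. In terms of the kernel matrix $K_N$ and the kernel vector $k_N(x)$, the posterior variance is
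$$\sigma_N^2(x)=k(x,x)-k_N(x)^T(K_N+\sigma_n^2I_N)^{-1}k_N(x).$$
Expectations over the inputs refer to independent uniform samples from $\mathbb X$. We use
$$v(N)=E\int_{\mathbb X}\sigma_N^2(x)\,dx,\qquad \underline v(N)=\min\Big\{\inf_{x^{(1)},\dots,x^{(N)}}\int_{\mathbb X}\sigma_N^2(x)\,dx,\ \inf_{x\in\mathbb X}E\sigma_N^2(x)\Big\}.$$
Here $v(N)$ is the average learning curve minus $\sigma_n^2$. A lower bound on $\underline v(N)\le v(N)$ covers both the average variance under the best design and every single test point under random sampling.

A stationary kernel has the form $k(z)=\int e^{i\omega\cdot z}dF(\omega)$, where $z=x-x'$ and $F$ is the spectral measure. It is isotropic if it depends only on $\tau=|z|$. We write $m_\alpha$ for the Matérn kernel with $\nu=\alpha/2$ and $m_\alpha(0)=1$. Its spectral density is $S(\omega)\propto(1+|\omega|^2)^{-(\alpha+d)/2}$, and $m_1(\tau)=e^{-\tau}$.

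The Hölder–Zygmund norm of order $s>0$ is
$$\|r\|_s=\|r\|_\infty+\sup_{u\ne0}|u|^{-s}\|\Delta_u^{\lfloor s\rfloor+1}r\|_\infty,$$
where $\Delta_u$ is the difference operator with step $u$. For noninteger $s$, it is equivalent to the usual $C^s$ norm. We write $\langle\omega\rangle=1+|\omega|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the kernel, $d$ and $\sigma_n$. Statements about $N$ refer to large $N$.

### 2.2 The Counting Bound

Let $n_\rho(x)$ be the number of inputs within distance $\rho$ of $x$. For an isotropic, decreasing kernel, [1, Corollary 3.1] states
$$\sigma_N^2(x)\le k(0)-\frac{k^2(\rho)}{k(0)+\sigma_n^2/n_\rho(x)}.\tag{1}$$
This bound also appears in [2] and extends the one-sample bound of [3]. Suppose that, for some $0<\alpha<2$,
$$k(0)-k(\tau)\asymp\tau^\alpha\qquad(\tau\to0).\tag{2}$$
Then (1) gives $E\sigma_N^2(x)\lesssim\rho^\alpha+(N\rho^d)^{-1}$, and the best radius yields the rate $N^{-\alpha/(\alpha+d)}$.

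To compare other rates with this one, we say that a kernel has **learning dimension** $D$ if $\underline v(N)$, $v(N)$ and $E\sigma_N^2(x)$ at each fixed interior point $x$ are all of exact order
$$N^{-\alpha/(\alpha+D)}.$$
In these terms, the counting bound says that $D\le d$.

### 2.3 Literature Review

The counting approach is developed further in [4]. Recent upper bounds for nearest neighbor GP regression use similar assumptions on the kernel [5]. Lower bounds and exact asymptotics for the posterior variance and related quantities start from eigenvalues [6, 7], from Sacks–Ylvisaker conditions [8], or from regular spectral densities [9, 10]. Condition (2) controls only the total spectral mass beyond each frequency, so it implies none of these assumptions.

Two earlier results are close to our question. First, Lifshits used a lacunary series to show that two-sided bounds on the increments of a GP do not determine its small ball probabilities; see the survey [11]. Our examples also rely on a sparse spectrum. In addition, they are monotone, isotropic and close to a prescribed kernel in strong norms, and they attain the optimal exponents.

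Second, a remainder of smoothness $s$ contributes singular values of order at most $n^{-1/2-s/d}$ [12], while the Matérn eigenvalues have order $n^{-1-\alpha/d}$. It is therefore classical that a remainder with $s>\alpha+d/2$ does not change the order of the eigenvalues. Our contribution concerns the range below this threshold, where we know of no previous sharp result.

Several tools are borrowed. Lemma A.2 is a radial version of Wiener's principle that a positive definite function is controlled in $L^2$ by its values near the origin [13]. Replacing a spectral measure by a quadrature rule is the idea behind random features [14]. We apply it in every frequency band, which preserves the roughness of the kernel. One of our rules uses Andersson's point sets [15], which rest on a character sum estimate of Katz [16]. The random selection in Theorem 3.2(ii) follows Bourgain's construction of small sine sums [17].

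## 3 Limits on the Decay of the Posterior Variance

Section 3.1 treats the kernels to which (1) applies. Section 3.2 quantifies the effect of additional regularity, and Section 3.3 draws the consequence for the counting bound. All proofs are in the appendix.

### 3.1 Isotropic Kernels of Given Roughness

Condition (2) forces spectral mass of order $M^{-\alpha}$ beyond frequency $M$. Isotropy spreads this mass over spheres, and a sphere of radius $M$ contains about $M^{d-1}$ frequencies that can be distinguished on $\mathbb X$. Their coefficients must all be estimated from noisy data, which leads to the first result.

**Theorem 3.1.** *Consider a GP with an isotropic kernel that satisfies (2) for some $0<\alpha<2$.*

1. *It holds that $\underline v(N)\gtrsim N^{-\alpha/(\alpha+d-1)}$.*
2. *If $k$ is decreasing, then also $\underline v(N)\gtrsim N^{-2\alpha/(d+1)}$.*
3. *If $d=\alpha=1$ and $k$ is Lipschitz continuous, then $\underline v(N)\gtrsim(\log N)^2/N$.*

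We refer to these statements as (i)–(iii). The restriction $\alpha<2$ is necessary: the squared exponential kernel satisfies (2) with $\alpha=2$ and has $v(N)=N^{-1+o(1)}$.

Part (i) leaves room for a gain of one dimension. This gain is possible even under the condition
$$|k'(\tau)-m_\alpha'(\tau)|\le\epsilon\,|m_\alpha'(\tau)|.\tag{3}$$
For $\epsilon<1$, this condition implies (2) and makes $k$ strictly decreasing. For $\alpha\ge1$, it also makes $k$ Lipschitz continuous.

**Theorem 3.2.** *Let $0<\epsilon<1$.*

*(i) Let $d\ge2$, $0<\alpha<2$ and $d+2\alpha>3$. Then there is an isotropic kernel of learning dimension $d-1$ that satisfies (3) for all $\tau>0$ and equals $m_\alpha$ for $\tau\ge\epsilon$.*

*(ii) Let $d=\alpha=1$. Then there is a periodic Lipschitz kernel that satisfies (3) for $0<\tau<1$ and has*
$$v(N)\lesssim(\log N\,\log\log N)^3/N.$$

The process in (ii) has increments of Brownian size, yet it is learned at an almost parametric rate.

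The condition $d+2\alpha>3$ holds for all $\alpha\ge1$ when $d\ge2$, and for all $\alpha$ when $d\ge3$. Except possibly for equality, it cannot be relaxed. Indeed, Theorem 3.1(ii) rules out a decreasing kernel of learning dimension $d-1$ whenever $d+2\alpha<3$.

### 3.2 Conditions on the Regularity of the Kernel

We now require the kernel to have exactly the Matérn singularity, with a remainder that is smoother by $\gamma$ derivatives. Any $\alpha>0$ is allowed, and the lower bound does not need stationarity.

**Theorem 3.3.** *Consider a GP with kernel $k(x,x')=m_\alpha(x-x')+r(x,x')$, where $\alpha,\gamma>0$ and $\sup_x\|r(x,\cdot)\|_{\alpha+\gamma}<\infty$. Let $\theta=\min\{1,2\gamma/d\}$. Then*
$$\underline v(N)\gtrsim N^{-\alpha/(\alpha+d\theta)}.$$
*If $k$ is isotropic, then*
$$\underline v(N)\gtrsim N^{-\alpha/(\alpha+d-1+\theta)}.$$

The exponents have a simple interpretation. The regularity of $r$ permits thinning the spectrum by a factor $M^{1-\theta}$ per frequency coordinate. A general kernel can use all $d$ coordinates, while an isotropic kernel can use only the radial one. Both limits are attained by arbitrarily small perturbations.

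**Theorem 3.4.** *Let $\alpha>0$, $0<\gamma<d/2$ and $0<\epsilon<1$. Then there exist*

- *a stationary kernel of learning dimension $2\gamma$, and*
- *an isotropic kernel of learning dimension $d-1+2\gamma/d$,*

*both of the form $m_\alpha+r$ with $\|r\|_{\alpha+\gamma}\le\epsilon$ and $r(z)=0$ for $|z|\ge\epsilon$. If $\alpha+\gamma>1$, the isotropic kernel also satisfies (3) for all $\tau>0$.*

**Remark 3.1.** Each example is one fixed kernel, independent of $N$ and $\sigma_n$. The kernels in Theorems 3.2(i) and 3.4 have strictly positive spectral densities.

### 3.3 Application to the Counting Bound

Combining these results with (1) gives all possible rates.

**Corollary 3.1.** *Let $1\le\alpha<2$ and $\gamma>0$. Consider the isotropic, decreasing kernels $m_\alpha+r$ with $\|r\|_{\alpha+\gamma}<\infty$. The learning dimensions that occur among them form exactly the interval*
$$\big[\,d-1+\min\{1,2\gamma/d\},\ d\,\big].$$
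*The counting bound has the correct order for all of these kernels if and only if $\gamma\ge d/2$.*

Since $m_\alpha$ itself has learning dimension $d$, no rate better than that of (1) holds for the whole class. For an individual kernel in the class, an improvement must use information that can be destroyed by an arbitrarily small perturbation in $C^s$, for every $s<\alpha+d/2$.

## 4 Evaluation for the Exponential Kernel

The table lists the largest achievable exponent $p$ in $v(N)\asymp N^{-p}$ for $\alpha=1$. All entries follow from the theorems.

| Kernel class | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Exponential kernel, and the counting bound | $1/2$ | $1/3$ | $1/4$ |
| Isotropic, decreasing, remainder in $C^{3/2}$ | $1/2$ | $2/5$ | $3/10$ |
| Isotropic, decreasing, remainder in $C^{5/4}$ | $2/3$ | $4/9$ | $6/19$ |
| Isotropic, Lipschitz, satisfying (2) | $1$, up to logarithms | $1/2$ | $1/3$ |
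| Arbitrary, remainder in $C^{3/2}$ | $1/2$ | $1/2$ | $1/2$ |
| Arbitrary, remainder in $C^{5/4}$ | $2/3$ | $2/3$ | $2/3$ |

The last two rows do not depend on $d$. Without isotropy, a small perturbation near the origin can thus remove the dimension from the exponent entirely. Isotropy limits the gain to one dimension but does not prevent it. This makes precise the role that [1] assigns to isotropy.

Convexity does not restore sharpness either. For $d=3$, $\gamma=5/4$ and small $\epsilon$, the isotropic kernel of Theorem 3.4 is a convex function of $\tau$, and its exponent is $6/23>1/4$.

## 5 Conclusion

For isotropic kernels of roughness $\alpha<2$, the counting bound can be improved by at most one dimension. This limit is attained arbitrarily close to the Matérn kernel, and the possible gain is now known exactly for every Hölder smoothness of the remainder. Two cases are not settled here. For $d=\alpha=1$ without additional regularity, our bounds differ by a factor $\log N(\log\log N)^3$. For decreasing kernels with $\alpha<1$ and $d+2\alpha\le3$, we do not determine the best exponent.

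## A Lower Bounds

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. For a function $H$ on $\mathbb R^d$, define
$$I_H(t)=\int H(z)^2e^{-|z|^2/(2t^2)}dz.$$
In both appendices, hidden constants are independent of the frequency scale $M$.

**Lemma A.1.** *Suppose that for each $x\in\mathbb X$ there is $h_x\in\mathcal H$ with $h_x(x)\ge a>0$, $\|h_x\|_{\mathcal H}^2\le b$ and $|h_x(y)|\le H(y-x)$. Then*
$$\underline v(N)\gtrsim\frac{a^2}{b+NI_H(1)}.$$

*Proof.* Let $w=(K_N+\sigma_n^2I_N)^{-1}k_N(x)$ and $g=k(\cdot,x)-\sum_iw_ik(\cdot,x^{(i)})$. Then
$$\sigma_N^2(x)=\|g\|_{\mathcal H}^2+\sigma_n^2|w|^2,\qquad h_x(x)=(h_x,g)_{\mathcal H}+\sum_iw_ih_x(x^{(i)}).$$
The Cauchy–Schwarz inequality gives
$$\sigma_N^2(x)\ge\frac{a^2}{b+\sigma_n^{-2}\sum_iH(x^{(i)}-x)^2}.$$
The average of $H(x^{(i)}-x)^2$ over either $x\in\mathbb X$ or $x^{(i)}\in\mathbb X$ is at most $e^{d/2}I_H(1)$. Jensen's inequality completes the proof. ∎

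For a stationary kernel and a bounded, even $\phi\ge0$, let $h(z)=\int\phi(\omega)e^{i\omega\cdot z}dF(\omega)$. The spectral representation of $\mathcal H$ shows that Lemma A.1 applies to $h_x=h(\cdot-x)$, with $a=\int\phi\,dF$, $b=\int\phi^2dF$ and $H=|h|$. Moreover,
$$I_h(t)=(2\pi t^2)^{d/2}\iint e^{-t^2|\omega-\omega'|^2/2}\phi(\omega)\phi(\omega')\,dF(\omega)dF(\omega').\tag{4}$$

**Lemma A.2.** *Let $k$ be isotropic, let $M\ge1$, and let $\phi$ be radial and vanish for $|\omega|<M$. Then*
$$I_h(1)\lesssim M^{1-d}h(0)^2\qquad\text{and}\qquad I_h(1)\lesssim I_h(t)/t\quad\text{for }1/M\le t\le1,$$
*with constants depending only on $d$.*

*Proof.* If $\vartheta$ is the angle between $\omega$ and $\omega'$, then
$$|\omega-\omega'|^2=(|\omega|-|\omega'|)^2+2|\omega||\omega'|(1-\cos\vartheta).$$
For $\lambda\ge1$, the spherical mean of $e^{-\lambda(1-\cos\vartheta)}$ has order $\lambda^{-(d-1)/2}$. Averaging over directions in (4) therefore gives, for $t\ge1/M$,
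$$\frac{I_h(t)}t\asymp\iint\frac{e^{-t^2(|\omega|-|\omega'|)^2/2}}{(|\omega||\omega'|)^{(d-1)/2}}\phi(\omega)\phi(\omega')\,dF(\omega)dF(\omega').$$
The right side is nonincreasing in $t$ and at most $M^{1-d}h(0)^2$. ∎

*Proof of Theorem 3.1.* We first estimate the spectral tail $T(u)=F(\{|\omega|\ge u\})$. Since $k$ is bounded, the upper bound in (2) holds for all $\tau$. With a standard normal vector $Z$,
$$T(u)\lesssim\int\big(1-e^{-|\omega|^2/(2u^2)}\big)dF=E\big[k(0)-k(|Z|/u)\big]\lesssim u^{-\alpha}.$$
Hence
$$\int\min\{|\omega|,M\}^2dF=\int_0^M2uT(u)\,du\le CM^{2-\alpha}.\tag{5}$$
For small $\tau$, the inequality $1-\cos y\le\min\{y^2,2\}$ now gives
$$c\tau^\alpha\le k(0)-k(\tau)\le C\tau^2M^{2-\alpha}+2T(M).$$
Taking $\tau=\delta/M$ with a small fixed $\delta$ and using $\alpha<2$, we obtain $T(M)\asymp M^{-\alpha}$ for $M\ge1$.

(i) Let $\phi$ be the indicator of $\{|\omega|\ge M\}$, so that $a=b=T(M)$. Lemmas A.1 and A.2 give $\underline v(N)\gtrsim(M^\alpha+NM^{1-d})^{-1}$. Choose $M=N^{1/(\alpha+d-1)}$.

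(ii) A decreasing kernel is nonnegative, since otherwise the sum of $f$ over many distant points would have negative variance. Thus $k(|z|)e^{-|z|^2/2}$ is a mixture of indicators of centered balls, and the mixing measure of the radii has Gaussian tails. The Fourier transform of a ball of radius $\rho$ is $O(\rho^{(d-1)/2}|\omega|^{-(d+1)/2})$. Transforming the mixture gives
$$\int e^{-|\omega-\omega'|^2/2}dF(\omega')\lesssim|\omega|^{-(d+1)/2}.$$
With the same $\phi$ as in (i), equation (4) yields $I_h(1)\lesssim T(M)M^{-(d+1)/2}$. Apply Lemma A.1 with $M=N^{2/(d+1)}$.

(iii) Let $\phi(\omega)=\min\{|\omega|,N\}$. Then $a=\int_0^NT(u)du\gtrsim\log N$, and $b\lesssim N$ by (5). It remains to prove $I_h(1)\lesssim1$.

Let $L$ be the Lipschitz constant of $k$. Every Gaussian mollification of $k$ has derivative bounded by $L$. Integrating the squared derivative against the standard normal density gives, for every $\delta>0$,
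$$\iint\omega\omega'e^{-\delta(\omega^2+\omega'^2)}e^{-(\omega-\omega')^2/2}dF(\omega)dF(\omega')\le L^2.$$
Where $\omega\omega'<0$, the integrand has modulus at most $|\omega\omega'|e^{-2|\omega\omega'|}\le1$. The integral of its modulus is therefore at most $L^2+2k(0)^2$. Let $\delta\to0$ and use $\phi(\omega)\le|\omega|$ in (4). ∎

*Proof of Theorem 3.3.* Fix a nonzero, smooth, radial $\varphi\ge0$ supported in $1\le|\omega|\le2$. Let $\phi=\varphi(\cdot/M)$, and let $\psi_M$ be the Schwartz function with $\int\psi_M(z)e^{i\omega\cdot z}dz=\phi(\omega)$. Its $L^1$ norm does not depend on $M$. The Littlewood–Paley characterization of Hölder–Zygmund spaces [18, Section 2.5] gives $\|g*\psi_M\|_\infty\lesssim M^{-s}\|g\|_s$ for $M\ge1$. Consequently, uniformly in $x$ and $y$,
$$h_x(y):=\int k(y,u)\psi_M(u-x)\,du=g_M(y-x)+O(M^{-\alpha-\gamma}),$$
where $g_M(z)=\int\phi(\omega)S(\omega)e^{i\omega\cdot z}d\omega$.

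We have $\|g_M\|_\infty=g_M(0)\asymp M^{-\alpha}$. For large $M$, it follows that
$$h_x(x)\gtrsim M^{-\alpha},\qquad\|h_x\|_{\mathcal H}^2=\int h_x(y)\psi_M(y-x)\,dy\lesssim M^{-\alpha}.$$
Plancherel's theorem gives $\int g_M^2\lesssim M^{-2\alpha-d}$. The majorant $H=|g_M|+CM^{-\alpha-\gamma}$ thus satisfies
$$I_H(t)\lesssim M^{-2\alpha}\big(M^{-d}+t^dM^{-2\gamma}\big).\tag{6}$$
In particular, $I_H(1)\lesssim M^{-2\alpha-D}$ with $D=d\theta$.

If $k$ is isotropic, then $h_x=h(\cdot-x)$, and we use the majorant $|h|$ instead. Lemma A.2 and (6) with $t=M^{\theta-1}$ give
$$I_h(1)\lesssim I_H(t)/t\lesssim M^{-2\alpha-D},\qquad D=d-1+\theta.$$
In either case, Lemma A.1 yields $\underline v(N)\gtrsim(M^\alpha+NM^{-D})^{-1}$. Choose $M=N^{1/(\alpha+D)}$. ∎

## B Construction of the Kernels

The first two lemmas show that a sparse spectrum implies a small posterior variance. The next two make the Matérn spectrum sparse while changing the kernel only slightly. Sums over $M$ run over $M=2,4,8,\dots$

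**Lemma B.1.** *Let $k$ be stationary and let $V$ be a finite-dimensional space of continuous real functions on $\mathbb X$. Then*
$$v(N)\le E\,\mathrm{dist}_{L^2(\mathbb X)}(f,V)^2+\frac{(k(0)+\sigma_n^2)\dim V}N.\tag{7}$$
*If $x+[-\delta,\delta]^d\subset\mathbb X$, then $E\sigma_N^2(x)$ is at most $\delta^{-d}$ times the right side.*

*Proof.* Let $\mathbb X_\delta=[0,\delta]^d$. Let $\Pi(u,u')$ be the kernel of the orthogonal projection of $L^2(\mathbb X_\delta)$ onto the restriction of $V$, extended by zero. For $u\in\mathbb X_\delta$ and a shift $a$ with $a+\mathbb X_\delta\subset\mathbb X$, estimate $f(a+u)$ from the outputs $y^{(i)}$ by
$$\frac1N\sum_i\Pi(u,x^{(i)}-a)\,y^{(i)}.$$
Given $f$, this is an average of independent terms with mean $\int\Pi(u,u')f(a+u')du'$. The posterior mean minimizes the mean squared error, so stationarity gives
$$E\sigma_N^2(a+u)\le E\big(f(u)-\Pi f(u)\big)^2+\frac{k(0)+\sigma_n^2}N\int\Pi(u,u')^2du'.$$
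The right side does not depend on $a$, and its integral over $u\in\mathbb X_\delta$ is at most the right side of (7). Take $\delta=1$ and $a=0$ for the first claim, and $a=x-u$ for the second. ∎

**Lemma B.2.** *Let $\alpha,D>0$, $0<\beta<D/(\alpha+D)$ and $A>d/\beta$. Suppose that*
$$F=S_2(\omega)\,d\omega+K*\sum_MG_M,\tag{8}$$
*where $0\le S_2\lesssim\langle\omega\rangle^{-A}$ and $K\ge0$ is a Schwartz function. Suppose that each measure $G_M\ge0$ has mass $O(M^{-\alpha})$ and is carried by $O(M^D)$ unit cubes. Then $v(N)$, and $E\sigma_N^2(x)$ for each fixed interior $x$, are $O(N^{-\alpha/(\alpha+D)})$.*

*Proof.* Let $\chi$ be smooth, equal to one on $\mathbb X$, and supported in $(-\pi,\pi)^d$. The Fourier coefficients of $\chi f$ have variances $\lambda_n=\int|\hat\chi(n-\omega)|^2dF(\omega)$, $n\in\mathbb Z^d$. Let $\omega_{M,j}$ be the centers of the cubes and $w_{M,j}$ their masses under $G_M$. Since $\langle\cdot\rangle^{-A}*\langle\cdot\rangle^{-A}\lesssim\langle\cdot\rangle^{-A}$,
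$$\lambda_n\lesssim\langle n\rangle^{-A}+\sum_{M,j}w_{M,j}\langle n-\omega_{M,j}\rangle^{-A}.$$
Let $V$ be spanned by the sines and cosines with $\lambda_n>1/N$. By Parseval's identity, the right side of (7) is $O(\sum_n\min\{\lambda_n,1/N\})$.

The function $\lambda\mapsto\min\{\lambda,1/N\}$ is subadditive and is bounded by both $\lambda$ and $\lambda^\beta N^{\beta-1}$. Hölder's inequality gives $\sum_jw_{M,j}^\beta\lesssim M^{D-\beta(\alpha+D)}$, and this exponent is positive. With $M_*=N^{1/(\alpha+D)}$, we obtain
$$\sum_n\min\{\lambda_n,1/N\}\lesssim N^{\beta-1}\Big(1+\sum_{M\le M_*}M^{D-\beta(\alpha+D)}\Big)+\sum_{M>M_*}M^{-\alpha}\lesssim M_*^{-\alpha}.\qquad∎$$

Given $0<\epsilon<1$, let $\kappa$ be the self-convolution of a smooth, nonnegative, radial bump. Choose it with support in $|z|\le\epsilon$ and $\kappa(0)=1$. Its spectral density $K$ is a nonnegative radial Schwartz function with integral one.

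**Lemma B.3.** *For every $A>d$, the Matérn spectral density can be written as $S=K*S_1+S_2$ with radial $S_1\ge0$ and $0<S_2\lesssim\langle\omega\rangle^{-A}$. The function $S_1$ vanishes for $|\omega|\le2$ and satisfies $|\partial^lS_1(\omega)|\lesssim|\omega|^{-\alpha-d-|l|}$ for every multi-index $l$.*

*Proof.* Let $\zeta$ be a smooth radial cutoff that equals one near zero and is supported in $\{\kappa>0\}$. The spectral density of $(\zeta/\kappa)m_\alpha$ is $\tilde S=S*U$, where $U$ is a real Schwartz function with integral one. Thus $\tilde S$ inherits the stated derivative bounds from $S$, and $\tilde S/S\to1$ at infinity by dominated convergence. In particular, its negative part $\tilde S_-$ has compact support. Moreover, $S-K*\tilde S$ is a Schwartz function, because it is the spectral density of $(1-\zeta)m_\alpha$.

Let $\eta$ be smooth and radially nonincreasing, with $\eta(u)=1$ for $|u|\le1$ and $\eta(u)=|u|^{-A}$ for $|u|\ge2$. For large $M_0$, the function $S_1=\tilde S\,(1-\eta(\cdot/M_0))$ has the required properties, and
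$$S_2:=S-K*S_1=(S-K*\tilde S)+K*\big(\tilde S\,\eta(\cdot/M_0)\big)\lesssim\langle\omega\rangle^{-A}.$$

It remains to show $S_2>0$. For $M_0\ge1$, we have $\tilde S\,\eta(\cdot/M_0)\ge\tilde S_+\eta-\tilde S_-$. Hence, for large $|\omega|$, $S_2$ is at least $c|\omega|^{-\alpha-d-A}$ minus a rapidly decreasing function, both independent of $M_0$. So $S_2>0$ outside a ball that does not depend on $M_0$. On that ball, $S_2\to S>0$ uniformly as $M_0\to\infty$, because $\|S_1\|_\infty\to0$. ∎

**Lemma B.4.** *Let $\mathcal B$ be a family of nonnegative radial functions supported in $1/2\le|u|\le2$, with uniformly bounded derivatives of each order. For $b\in\mathcal B$ and a measure $\mu\ge0$, put*
$$\mathcal E(y)=\int e^{iu\cdot y}d\mu(u)-\int e^{iu\cdot y}b(u)\,du.$$

*(i) Let $\gamma>0$, let $M\ge2$ be an integer, and let $q\ge M^{2\gamma}$ be prime. There is a symmetric $\mu$ of mass $O(1)$ on at most $2q$ points such that*
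$$|\partial^l\mathcal E(y)|\lesssim q^{-1/2}\qquad\text{for }|y|\le M.$$

*(ii) Let $d\ge2$ and $R\ge1$. There is a rotation invariant $\mu$ of mass $O(1)$ on $O(R)$ spheres of radius at most $2$ such that*
$$|\partial^l\mathcal E(y)|\lesssim\min\{R^{-d/2},|y|^{-(d-1)/2}\}\qquad\text{for all }y.$$

*Both statements hold for every multi-index $l$, with constants depending only on $l$, $d$, $\gamma$ and $\mathcal B$.*

*Proof.* (i) We use [15, Lemma 1]: for a prime $q$ and an integer $\ell\ge2$, there are real numbers $\xi_1,\dots,\xi_q$ with
$$\Big|\sum_je^{ip\xi_j}\Big|\le(\ell-1)\sqrt q\qquad\text{for all integers }1\le|p|\le q^\ell-2.$$
Set $P=qM$ and fix $\ell>d(1+1/(2\gamma))$, so that $P^d<q^\ell$. Let $u_j\in[-\pi,\pi)^d$ equal $\xi_j(1,P,\dots,P^{d-1})$ modulo $2\pi$. For $n\in\mathbb Z^d$ with $0<|n|_\infty<P$, the integer $\sum_in_iP^{i-1}$ is nonzero and has modulus at most $P^d-1$. Hence $|q^{-1}\sum_je^{in\cdot u_j}|\le\ell q^{-1/2}$ for these $n$.

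Let $\mu=(2\pi)^dq^{-1}\sum_jb(u_j)\delta_{u_j}$. The function $G(u)=(iu)^lb(u)e^{iu\cdot y}$ is supported in $(-\pi,\pi)^d$, and its Fourier coefficients satisfy $|\hat G(n)|\lesssim\langle n-y\rangle^{-d-1}$. For $|y|\le M\le P/2$, splitting the sum at $|n|_\infty=P$ gives
$$|\partial^l\mathcal E(y)|=(2\pi)^d\Big|\sum_{n\ne0}\hat G(n)\,\frac1q\sum_je^{in\cdot u_j}\Big|\lesssim q^{-1/2}+P^{-1}\lesssim q^{-1/2}.$$
Symmetrizing $\mu$ replaces $\mathcal E$ by its real part.

(ii) Let $\varsigma_\rho$ be the uniform probability measure on the sphere of radius $\rho$, and let $\Omega$ be the Fourier transform of $\varsigma_1$. Polar coordinates with radius $w^2$ give $b(u)du=\int W(w)\varsigma_{w^2}\,dw$. Here $W\ge0$ is supported in $[1/\sqrt2,\sqrt2]$ and has uniformly bounded derivatives. Define
$$\mu=\frac1R\sum_{j\ge1}W(j/R)\,\varsigma_{(j/R)^2}.$$
With $G(w)=W(w)w^{2|l|}(\partial^l\Omega)(w^2y)$, Poisson summation gives
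$$\partial^l\mathcal E(y)=\frac1R\sum_jG(j/R)-\int G=\sum_{n\ne0}\int G(w)e^{-2\pi inRw}dw.\tag{9}$$
Put $t=|y|$. If $t\le1$, then $G$ has uniformly bounded derivatives, and $d$ integrations by parts bound (9) by $O(R^{-d})$.

Now let $t>1$. We use the Bessel asymptotics [19, Chapter VIII]
$$\Omega(y)=|y|^{-(d-1)/2}\sum_\pm a_\pm(|y|)e^{\pm i|y|},\qquad|a_\pm^{(j)}(\rho)|\lesssim\rho^{-j}\quad(\rho\ge1/2).$$
They imply $G(w)=t^{-(d-1)/2}\sum_\pm A_\pm(w)e^{\pm itw^2}$, where the $A_\pm$ are supported in $[1/\sqrt2,\sqrt2]$ and have uniformly bounded derivatives. The middle expression in (9) is therefore $O(t^{-(d-1)/2})$.

For the other bound, consider the phases $\pm tw^2-2\pi nRw$ in the last expression of (9).

- If $|n|R\ge t$, the first derivative has modulus at least $|n|R$, and the second has modulus at most $2|n|R$. After $d$ integrations by parts, these terms contribute $O(R^{-d})$ in total.
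- Terms with $0<|n|<t/R$ occur only if $t>R$, and there are at most $2t/R$ of them. The second derivative has modulus $2t$, so van der Corput's lemma [19, Chapter VIII] bounds each oscillatory integral by $O(t^{-1/2})$.

Since $d\ge2$, the second group contributes at most a constant times
$$t^{-(d-1)/2}\cdot\frac tR\cdot t^{-1/2}=\frac{t^{1-d/2}}R\le R^{-d/2}.\qquad∎$$

*Proof of Theorem 3.4.* Let $D$ be the claimed learning dimension. Choose $\beta$ and $A$ as in Lemma B.2, and apply Lemma B.3. A smooth radial dyadic partition of unity gives
$$S_1(\omega)=\sum_MM^{-\alpha-d}b_M(\omega/M),$$
where the family $\{b_M\}$ satisfies the assumptions of Lemma B.4. Let $Q\ge1$ be a constant to be chosen last. Approximate each $b_M$ by a measure $\mu_M$, with error $\mathcal E_M$, as follows.

- For the stationary kernel, use Lemma B.4(i) with a prime $q\in[QM^{2\gamma},2QM^{2\gamma}]$. This also provides the isotropic kernel when $d=1$.
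- For the isotropic kernel with $d\ge2$, use Lemma B.4(ii) with $R=QM^{2\gamma/d}$.

Let $G_M$ be the image of $M^{-\alpha}\mu_M$ under $u\mapsto Mu$, and define $F$ by (8). This is a finite, nonnegative, symmetric measure, and it is rotation invariant in the second case. Its kernel is $k=m_\alpha+r$ with
$$r(z)=\sum_Mr_M(z),\qquad r_M(z)=\kappa(z)M^{-\alpha}\mathcal E_M(Mz).\tag{10}$$
In particular, $r$ vanishes for $|z|\ge\epsilon$. A sphere of radius at most $2M$ is covered by $O(M^{d-1})$ unit cubes. In both cases, $G_M$ is thus carried by $O(QM^D)$ unit cubes, and Lemma B.2 gives the upper bounds on the variance.

Let $s=\alpha+\gamma$ and $p=\lfloor s\rfloor+1$. In both cases, $|\partial^l\mathcal E_M(y)|\lesssim Q^{-1/2}M^{-\gamma}$ for $|y|\le M$, with constants independent of $Q$. Hence $\|\partial^lr_M\|_\infty\lesssim Q^{-1/2}M^{|l|-s}$, and
$$\|\Delta_u^pr\|_\infty\lesssim Q^{-1/2}\sum_MM^{-s}\min\{1,M|u|\}^p\lesssim Q^{-1/2}|u|^s.$$
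So $\|r\|_s\lesssim Q^{-1/2}$, which gives $\|r\|_s\le\epsilon$ for large $Q$. Theorem 3.3 supplies the matching lower bounds.

Finally, let $s>1$ and let $k$ be isotropic. The derivative $m_\alpha'(\tau)$ is a negative multiple of $\tau^\nu\mathrm K_{\nu-1}(\tau)$, where $\mathrm K$ is the modified Bessel function and $\nu=\alpha/2$. Therefore
$$-m_\alpha'(\tau)\gtrsim\tau^{\min\{\alpha,2\}-1}\qquad(0<\tau\le1).\tag{11}$$
Since $r$ is even, $r'(0)=0$. Together with $s>\max\{1,\alpha\}$, this gives $|r'(\tau)|\lesssim\|r\|_s\,\tau^{\min\{\alpha,2\}-1}$ on $(0,1]$. Increasing $Q$ yields (3). ∎

*Proof of Theorem 3.2.* (i) Repeat the isotropic construction with $D=d-1$ and $R=Q$ for every $M$. Lemma B.2 again gives the upper bounds on the variance.

Since $\mathcal E_M$ is even, $\nabla\mathcal E_M(0)=0$. The bounds on its first and second derivatives imply
$$|\nabla\mathcal E_M(y)|\lesssim\min\{|y|/Q,\ |y|^{-(d-1)/2}\}.$$
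Also $|\mathcal E_M|\lesssim1/Q$ and $|\kappa'(\tau)|\lesssim\tau$. Put $\lambda=(d+2\alpha-3)/2>0$. Termwise differentiation of (10) gives, for $0<\tau\le1$,
$$|r'(\tau)|\lesssim\frac\tau Q+\tau^{\alpha-1}\sum_M\min\Big\{\frac{(M\tau)^{2-\alpha}}Q,\ (M\tau)^{-\lambda}\Big\}.$$
The series converges locally uniformly for $\tau>0$, which justifies the differentiation. Its terms decrease geometrically on both sides of $M\tau=Q^{2/(d+1)}$, so its sum is $O(Q^{-2\lambda/(d+1)})$. By (11), condition (3) holds for large $Q$. This implies (2), and Theorem 3.1(i) gives the lower bounds.

(ii) For $0\le\tau\le1$, we have $e^{-\tau}=\sum_{n\ge0}a_n\cos(\pi n\tau)$ with
$$a_0=1-e^{-1},\qquad a_n=\frac{2(1-(-1)^ne^{-1})}{1+\pi^2n^2}>0\quad(n\ge1).$$
Let $\mathbb I_j$ be the set of integers in $[2^{2^j},2^{2^{j+1}})$. Put $W_j=\sum_{n\in\mathbb I_j}na_n\lesssim2^j$ and $q_j=8^jj^3$. Draw $n_1,\dots,n_{q_j}$ independently from $\mathbb I_j$ with probabilities $na_n/W_j$. Replace the part of the series indexed by $\mathbb I_j$ with
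$$\frac{W_j}{q_j}\sum_{i=1}^{q_j}\frac{\cos(\pi n_i\tau)}{n_i},$$
and denote the change by $r_j$.

For each $\tau$, the value $r_j'(\tau)$ is an average of $q_j$ independent centered variables bounded by $2\pi W_j$. By Bernstein's inequality for trigonometric polynomials, $\|r_j'\|_\infty$ is at most twice the maximum of $|r_j'|$ on a fixed grid of $O(2^{2^{j+1}})$ points. Hoeffding's inequality and a union bound thus provide a draw with
$$\|r_j'\|_\infty\lesssim W_j\sqrt{2^j/q_j}\lesssim j^{-3/2}.$$
Make this replacement for all $j\ge j_0$, where $j_0$ is so large that $\sum_{j\ge j_0}\|r_j'\|_\infty\le\epsilon/e$. The new coefficients are nonnegative, and those in block $j$ sum to at most $W_j2^{-2^j}$. The result is a periodic Lipschitz kernel that satisfies (3) on $(0,1)$.

Let $J$ be the least integer with $2^{2^J}\ge N^2$, so that $2^J\lesssim\log N$. Let $V$ be spanned by the sines and cosines whose index is below $2^{2^J}$ and occurs in the kernel. Then
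$$\dim V\lesssim8^JJ^3,\qquad E\,\mathrm{dist}_{L^2(\mathbb X)}(f,V)^2\lesssim\sum_{j\ge J}2^j2^{-2^j}\lesssim1/N.$$
Lemma B.1 completes the proof. ∎

*Proof of Corollary 3.1.* An even remainder with finite norm $\|r\|_{\alpha+\gamma}$ satisfies $r(\tau)-r(0)=o(\tau^\alpha)$, so every kernel in the class satisfies (2). The bound (1) and Theorem 3.3 confine its learning dimension to the stated interval. They also show that the learning dimension equals $d$ if $\gamma\ge d/2$, and in particular for $m_\alpha$. If $\gamma<d/2$, every other point of the interval is attained by applying Theorem 3.4 with some $\gamma'\in[\gamma,d/2)$. These kernels are decreasing because $\alpha+\gamma'>1$. ∎
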